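# Solvability of General Systems of Variational Inequalities and a Critical Exponent for Inverse Strongly Accretive Mappings on $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid steepest-descent methods for a general system of variational inequalities (GSVI) and an $m$-accretive operator $A$ are usually analyzed under the assumption of a common solution. We ask when the GSVI is solvable at all, and what the implicit method does without a common solution. We identify an exponent $p_*\in(4,5)$ with the following property. Let $p\ge p_*$, and let $X$ be a closed subspace of real $L_p$ that is not isomorphic to a Hilbert space. If $B:X\to X$ is nonconstant and inverse strongly accretive, then $R(A+B)=R(A)+R(B)$ for every $m$-accretive $A$, and this set is open and convex. Thus the Brezis–Haraux formula holds without the closures and interiors needed in Hilbert space. As a consequence, for two inverse strongly accretive mappings defined on all of $X$, not both constant, and the usual step sizes, the GSVI is solvable exactly when a single variational inequality is. Under the same assumptions, the implicit method converges strongly whenever the GSVI and $0\in Ax$ are separately solvable. Each of these statements fails in $\ell_p$ for $2<p<p_*$.

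## 1. Introduction

Let $X$ be a real uniformly convex and 2-uniformly smooth Banach space with normalized duality mapping $J$. We fix a smoothness constant $\kappa$, so that [1]
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x)\rangle+2\kappa^2\|y\|^2,\qquad x,y\in X. \tag{1}$$
Domains, ranges and fixed point sets are written $D(\cdot)$, $R(\cdot)$ and $\operatorname{Fix}(\cdot)$. An operator $A$ in $X$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *$m$-accretive* if, in addition, its resolvents $J_r=(I+rA)^{-1}$, $r>0$, are defined on all of $X$. A mapping $B$ is *$\alpha$-inverse strongly accretive*, where $\alpha>0$, if
$$\langle Bx-By,J(x-y)\rangle\ge\alpha\|Bx-By\|^2,\qquad x,y\in D(B). \tag{2}$$

Let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto a closed convex set $C$. For $i=1,2$, let $B_i$ be $\alpha_i$-inverse strongly accretive and let $0<\mu_i<\alpha_i/\kappa^2$. The GSVI of Cai and Bu [2] asks for $(x^*,y^*)\in C\times C$ such that
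$$\begin{aligned}\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle&\ge0,\\ \langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle&\ge0,\end{aligned}\qquad x\in C. \tag{3}$$
The first components of its solutions form the set $\Omega=\operatorname{Fix}(G)$, where
$$G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2). \tag{4}$$
We shall compare (3) with a single variational inequality of the type studied by Aoyama, Iiduka and Takahashi [3]: find $x^*\in C$ such that
$$\langle\mu_1B_1x^*+\mu_2B_2x^*,J(x-x^*)\rangle\ge0,\qquad x\in C. \tag{5}$$

Ceng and Wen [4] coupled (3) with an $m$-accretive operator $A$ through the implicit scheme
$$x_t=tf(x_t)+(1-t)(I-\theta_tF)GJ_rx_t,\qquad 0<t<1. \tag{6}$$
Here $r>0$, $f:X\to C$ is a contraction with coefficient $\rho$, $\theta_t\in[0,1)$, and $\theta_t/t\to0$ as $t\to0$. The mapping $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$. We only use that $F$ is then Lipschitz and $I-\theta_tF$ is nonexpansive [4, Proposition 13].

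**Theorem CW** (see [4, Theorem 16]). *If $C=\overline{D(A)}$ and $\Delta=A^{-1}(0)\cap\Omega\ne\emptyset$, then $x_t$ converges strongly to a point of $\Delta$ as $t\to0$.*

The hypothesis $\Delta\ne\emptyset$ raises two questions. When is $\Omega$ nonempty? And does (6) still converge if $\Omega$ and $A^{-1}(0)$ are nonempty but disjoint? Both are questions about ranges of sums and compositions. In a Hilbert space $H$, the basic results are the following.

**Theorem BH** (Brezis and Haraux [5]). *If $A$ is maximal monotone and $B:H\to H$ is inverse strongly monotone, then $R(A+B)$ and $R(A)+R(B)$ have the same closure and the same interior.*

**Theorem BM** (Bauschke and Moursi [6]). *If $S_1,\dots,S_m:H\to H$ are averaged nonexpansive mappings, then $R(I-S_m\cdots S_1)$ and $\sum_iR(I-S_i)$ have the same closure.*

Calvert and Gupta [7] and Reich [8] extended Theorem BH to accretive operators, again up to closure and interior. Lins [9] studied when $R(I-S)$ is dense or is the whole space.

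Results of this kind do not decide solvability at boundary points, and in Hilbert space the corresponding equalities are false. For example, let $K_1,K_2$ be disjoint closed convex sets at distance zero, and put $A=I-P_{K_1}$ and $B=I-P_{K_2}$. Then $0\in R(A)+R(B)$. However, $A+B$ is the gradient of a convex function with no minimizer, so $0\notin R(A+B)$.

The standard non-Hilbert examples for Theorem CW are $\ell_p$, $L_p$ and the Sobolev spaces, with $p>2$. We show that in these spaces the range formulas become exact once $p$ reaches a number $p_*\in(4,5)$, provided the inverse strongly accretive mappings are defined on the whole space and at least one is nonconstant. This answers both questions in that setting (Theorems 11–13). The number $p_*$ is defined by a finite-dimensional inequality, and it is the exact threshold for $\ell_p$ (Theorem 14).

## 2. Preliminaries

From now on $2<p<\infty$, $k=p-2$ and $p'=p/(p-1)$. The space $X$ is a closed subspace of the real space $L_p$ of a $\sigma$-finite measure, so it is uniformly convex and 2-uniformly smooth. We call $X$ *non-Hilbertian* if it is not isomorphic to a Hilbert space. Examples are $\ell_p$, $L_p[0,1]$, and $W^{m,p}$ with the norm $(\sum_{|\nu|\le m}\|\partial^\nu x\|_p^p)^{1/p}$.

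For numbers, sequences and functions we put $j(x)=|x|^{p-2}x$. Then $J(x)=\|x\|^{-k}j(x)$ as a functional on $X$, and $j:L_p\to L_{p'}$ is uniformly continuous on bounded sets.

A *forward step* is a mapping $S=I-\mu B$, where $B:X\to X$ is $\alpha$-inverse strongly accretive and $0<\mu<\alpha/\kappa^2$. Translations are forward steps. By (1) and (2),
$$\|Sx-Sy\|^2\le\|x-y\|^2-c_0\langle Bx-By,J(x-y)\rangle, \tag{7}$$
where $c_0=2\mu(1-\kappa^2\mu/\alpha)>0$. In particular, $S$ is nonexpansive, and $B$ is $m$-accretive by the contraction principle. A resolvent or a sunny nonexpansive retraction $S$ satisfies
$$\|Sx-Sy\|^2\le\langle x-y,J(Sx-Sy)\rangle. \tag{8}$$
Since $\Pi_C$ is sunny, $N_C:=R(I-\Pi_C)$ is a cone. For any $\mu>0$, the solutions of (5) are the fixed points of $\Pi_C(I-\mu(\mu_1B_1+\mu_2B_2))$; see [3].

**Lemma 1** (see [10, 11]). *Let $T:X\to X$ be nonexpansive.*

*(i) If $T$ maps a closed ball into itself, or if $x_n-Tx_n\to0$ for a bounded sequence $\{x_n\}$, then $\operatorname{Fix}(T)\ne\emptyset$.*

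*(ii) If $\operatorname{Fix}(T)\ne\emptyset$ and $f$ is a contraction, then the solutions of $z_t=tf(z_t)+(1-t)Tz_t$ converge strongly to a fixed point of $T$ as $t\to0$.*

**Lemma 2** (Kadec and Pełczyński [12]). *If $X$ is non-Hilbertian, there are unit vectors $e_n\in X$ and disjointly supported unit vectors $d_n\in L_p$ such that $\|e_n-d_n\|\to0$.*

**Lemma 3.** *Let $B:X\to X$. Suppose that, for every $y\in X$ and every unit vector $z\in X$, the curve $b(t)=B(y+tz)$ is Lipschitz and $\langle b'(t),j(z)\rangle\ge\alpha\|b'(t)\|^2$ for almost every $t$. Then $B$ is $\alpha$-inverse strongly accretive.*

*Proof.* For $x=y+Tz$ with $T>0$, the left side of (2) equals $T\int_0^T\langle b',j(z)\rangle\,dt$. This is at least $\alpha T\int_0^T\|b'\|^2dt\ge\alpha\|Bx-By\|^2$. ∎

We next construct the critical exponent. Put
$$\Sigma_p=\{(\langle v,j(u)\rangle,\langle u,j(v)\rangle):u,v\in\ell_p,\ \|u\|=\|v\|=1\}\subset[-1,1]^2 .$$

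**Lemma 4.** *(i) Every point of $\Sigma_p$ is realized by unit vectors of $\ell_p^5$. In particular, $\Sigma_p$ is compact.*

*(ii) If $p<q$, then $\Sigma_p\subset\Sigma_q$.*

*(iii) If $p\le6$ and $(a,a')\in\Sigma_p$, then $aa'\ge-1/4$.*

*Proof.* (i) By homogeneity, $(a,a')\in\Sigma_p$ exactly when $(1,1,a,a')$ lies in the convex hull of the compact set
$$\{(|x|^p,|y|^p,yj(x),xj(y)):|x|^p+|y|^p=2\}\subset\mathbb R^4 .$$
Carathéodory's theorem gives the assertion.

(ii) Let $u,v\in\ell_p^5$ realize $(a,a')$. For the indices with $u_iv_i\ne0$, write $|u_i|^p=\omega_ie^{-y_i}$, $|v_i|^p=\omega_ie^{y_i}$ and $\epsilon_i=\operatorname{sgn}(u_iv_i)$. Then
$$a=\sum\epsilon_i\omega_ie^{-(1-2/p)y_i},\qquad a'=\sum\epsilon_i\omega_ie^{(1-2/p)y_i}.$$
Let $c=(1-2/p)/(1-2/q)\in(0,1)$. The vectors with coordinates $(\omega_ie^{-cy_i})^{1/q}$ and $\epsilon_i(\omega_ie^{cy_i})^{1/q}$ give the same two pairings in $\ell_q$. Their norms are at most one, because $e^{\pm cy}\le\frac{1\pm c}2e^y+\frac{1\mp c}2e^{-y}$. Giving each vector one further coordinate, on which the other vanishes, makes both norms equal to one.

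(iii) By (ii), we may take $p=6$. The identity
$$x^6+y^6\mp2(x^5y-xy^5)=(x^2+y^2)(x^2\mp xy-y^2)^2$$
gives $|a-a'|\le1$ after summation. Hence $4aa'\ge-(a-a')^2\ge-1$. ∎

To vectors $u,h\in\ell_p$ with $\|u\|=1$ we attach the numbers
$$\tau=\|h\|,\qquad\xi=\langle h,j(u)\rangle,\qquad\eta=\langle u,j(h)\rangle. \tag{9}$$
Thus $\xi=\tau a$ and $\eta=\tau^{p-1}a'$ for some $(a,a')\in\Sigma_p$. Define
$$\Phi_p=\tau^p-1+(1-\xi)(2p-2-k\eta). \tag{10}$$
We shall also use the form
$$\Phi_p=E-k(1-\xi)(\eta-1),\qquad E=\tau^p-1+p(1-\xi). \tag{11}$$
Since $\xi\le\tau$, we have $E\ge0$, with equality only when $\tau=\xi=1$.

Call $(u,h)$ a *test pair* if $\xi<1$ and $\Phi_p\le0$. For a test pair, (11) gives $\eta>1$. Hence $\tau>1$ and $E>\tau^p-1>\eta-1$. Every test pair therefore satisfies
$$\tau>1,\qquad\eta>1,\qquad k(1-\xi)>1. \tag{12}$$

**Lemma 5.** *There is a number $p_*\in(4,5)$ such that $\ell_p$ contains a test pair if and only if $p\ge p_*$.*

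*Proof.* Fix $\tau>1$ and $a,a'$ with $\tau a<1$. The expression
$$\frac{\Phi_p}{(p-2)\tau^{p-1}}=\frac{\tau(1-\tau^{-p})}{p-2}+(1-\tau a)\Big(\frac{2p-2}{p-2}\,\tau^{1-p}-a'\Big)$$
decreases with $p$. For the first term, note that both $(1-\tau^{-p})/p$ and $p/(p-2)$ decrease. By Lemma 4(ii), a test pair for one exponent yields a test pair for every larger exponent.

Take $u=((1/8)^{1/p},(7/8)^{1/p})$ and $h=(4u_1,-\frac43u_2)$, so that $\xi=-2/3$. At $p=5$,
$$\tau^5=128+\tfrac{896}{243},\qquad\eta=32-\tfrac{224}{81},\qquad\Phi_5=-\tfrac{523}{243}.$$
By continuity, test pairs exist for some $p<5$.

Suppose there were a test pair for $p=4$, and put $y=1-\xi$. Then $y>1/2$ by (12), and
$$0\le\sum_i\big(h_i^2-yh_iu_i-\tfrac12y^2u_i^2\big)^2=\tau^4-2y\eta+y^3-\tfrac34y^4\le\tau^4-2y\eta+\tfrac14 .$$
This gives $\Phi_4\ge6y-\frac54>0$, a contradiction.

It remains to show that the infimum $p_*$ of the exponents with a test pair is attained. Take test pairs in $\ell_{p_n}^5$, where $5\ge p_n\downarrow p_*$. For $p\le5$ and $\tau\ge1$, Lemma 4(iii) gives $\Phi_p\ge\tau^p/4-11\tau^{p-1}$, so these pairs are bounded. By (12), they satisfy $1-\xi>1/3$. Any limit point is a test pair for $p_*$. ∎

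A numerical evaluation, which is not used below, suggests $p_*\approx4.95$.

**Lemma 6.** *Let $2<p<p_*$. There are $\gamma\in(0,1)$ and $c>0$ such that, for all $\sigma\in\mathbb R$ and all $u,h$ as in (9),*
$$Q_\gamma(\sigma,h):=\tau^p+k(\xi-\sigma)\eta+\gamma\big[(2p-3)|\sigma|^p-(2p-2)\xi j(\sigma)\big]\ge c(|\sigma|^p+\tau^p). \tag{13}$$

*Proof.* We first show that $\Phi_p>0$ unless $\tau=\xi=1$. For $\xi<1$ this is Lemma 5. Let $z=\xi-1\ge0$, and note that $k<3$.

For every real $x$,
$$(p-1)x-j(x)-k\le\tfrac12(|x|^p-px+p-1).$$
For $x\ge0$, the left side is nonpositive and the right side is nonnegative. For $x=-y<0$, the inequality follows from $y^k(1-y/2)\le1$. Apply it to $x=h_i/u_i$ for $u_i\ne0$, multiply by $|u_i|^p$, and sum. The result is $(p-1)z+1-\eta\le E/2$. By (11), $\Phi_p\ge(1-kz/2)E$, which settles the case $kz<2$.

Now let $kz\ge2$. Lemma 4(iii) gives $\eta\ge-\tau^p/(4\xi)$. Since $\tau\ge\xi$,
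$$\Phi_p\ge\xi^{k+1}\big(1+(1-k/4)z\big)-1-(2k+2)z .$$
We have $\xi^{k+1}\ge(1+2/k)^{k+1}\ge e^2>7$, and convexity gives $(\xi^{k+1}-1)/z>3k$. Consequently,
$$\Phi_p/z>3k+7(1-k/4)-(2k+2)=5-3k/4>0 .$$

The function $Q_\gamma$ is even and $p$-homogeneous in $(\sigma,h)$. Regard it as a continuous function of $(\sigma,\tau,a,a')$ on the compact set $\{|\sigma|^p+\tau^p=1\}\times\Sigma_p$. We have $Q_1(1,h)=\Phi_p$ and $Q_1(0,h)\ge\tau^p/4$. Thus $Q_1\ge0$ on this set, and it vanishes only at points where $\xi=\sigma\ne0$. Moreover,
$$Q_\gamma=Q_1+(1-\gamma)\big[|\sigma|^p+(2p-2)(\xi-\sigma)j(\sigma)\big].$$
The bracket is bounded, and it is positive near the zero set of $Q_1$. Hence $Q_\gamma$ has a positive minimum when $\gamma<1$ is close enough to one. ∎

## 3. Main Results

We begin with two lemmas. The first averages $B$ over concentrated perturbations, producing an accretive extension that is radial in five new variables. The second shows that such an extension is trivial in the new variables if it vanishes on a ray and $p\ge p_*$.

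**Lemma 7.** *Let $X$ be non-Hilbertian and let $B:X\to X$ be $1$-inverse strongly accretive. There are mappings $\bar B:X\times[0,\infty)\to X$ and $\psi:X\times[0,\infty)\to\mathbb R$, both $1$-Lipschitz in each variable, with $\bar B(x,0)=Bx$ and $\psi(x,0)=0$, such that*
$$\begin{aligned}&\langle\bar B(x,r)-By,j(x-y)\rangle+\psi(x,r)r^{p-1}\\&\qquad\ge\max\{\|\bar B(x,r)-By\|,|\psi(x,r)|\}^2\,\max\{\|x-y\|,r\}^k\end{aligned} \tag{14}$$
*and*
$$\langle\bar B(x,r)-\bar B(y,r'),j(x-y)\rangle+\langle\psi(x,r)u-\psi(y,r')v,j(ru-r'v)\rangle\ge0 \tag{15}$$
*for all $x,y\in X$, all $r,r'\ge0$, and all unit vectors $u,v\in\ell_p^5$.*

*Proof.* *Step 1: construction.* Take $e_n,d_n$ from Lemma 2. For $N\ge1$, let $I_N=\{1,\dots,5\}^N$. Choose distinct integers $n(\nu)\ge N$, $\nu\in I_N$, with $\sum_\nu\|e_{n(\nu)}-d_{n(\nu)}\|\le1/N$. Define linear maps $V:\ell_p(I_N)\to X$ and $U:\ell_{p'}(I_N)\to L_{p'}$ by
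$$Vh=\sum_\nu h(\nu)e_{n(\nu)},\qquad U\zeta=\sum_\nu\zeta(\nu)j(d_{n(\nu)}).$$
Then $U$ is an isometry and $\|V\|\le1+1/N$.

Let $E_N$ be the union of the supports of the $d_n$ with $n\ge N$. For fixed $z\in X$, we have $\|1_{E_N}z\|\to0$. Hence $z+Vh$ differs by $o(1)$ from the disjoint sum $(1-1_{E_N})z+\sum_\nu h(\nu)d_{n(\nu)}$. It follows that, as $N\to\infty$ and uniformly for bounded $h$,
$$\begin{gathered}j(z+Vh)=j(z)+Uj(h)+o(1)\quad\text{in }L_{p'},\\ \|z+Vh\|^p=\|z\|^p+\|h\|^p+o(1),\qquad\langle z,Uj(h)\rangle=o(1).\end{gathered} \tag{16}$$

Let $\mathcal D$ be a countable dense subset of the unit sphere of $\ell_p^5$ whose elements have no zero coordinate. Fix a probability $\pi$ on $\mathcal D$ that charges every point. Let $w_1,\dots,w_N$ be independent with law $\pi$, and let
$$H(\nu)=w_1(\nu_1)\cdots w_N(\nu_N).$$
This is a random unit vector of $\ell_p(I_N)$. Put
$$\bar B_N(x,r)=\mathbb E\,B(x+rVH),\qquad\psi_N(x,r)=\mathbb E\,\langle B(x+rVH),Uj(H)\rangle .$$
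Let $\bar B$ and $\psi$ be their limits along a fixed free ultrafilter on $\mathbb N$, the first taken in the weak topology. Since $B$ is $1$-Lipschitz, so are the limits in each variable. Their values at $r=0$ follow from (16).

*Step 2: proof of (14).* Let $W=B(x+rVH)-By$. By (2) and (16),
$$\langle W,j(x-y)\rangle+r^{p-1}\langle W,Uj(H)\rangle\ge\|W\|^2\max\{\|x-y\|,r\}^k-o(1).$$
The number $\mathbb E\|W\|^2$ dominates both $\|\mathbb EW\|^2$ and $|\mathbb E\langle W,Uj(H)\rangle|^2$. Taking expectations and using weak lower semicontinuity of the norm gives (14).

*Step 3: proof of (15).* By continuity, we may assume $u,v\in\mathcal D$. Let $H_i[z]$ denote $H$ with the factor $w_i$ replaced by $z$. Put $\zeta=j(ru-r'v)$ and $Z_i=j(H_i[ru-r'v])$. Accretivity and (16) give
$$\big\langle B(x+rVH_i[u])-B(y+r'VH_i[v]),\ j(x-y)+UZ_i\big\rangle\ge-o(1),$$
uniformly in $i$ and in $w_1,\dots,w_N$. It therefore suffices to prove
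$$\begin{aligned}&\frac1N\sum_{i=1}^N\mathbb E\big\langle B(x+rVH_i[u]),j(x-y)+UZ_i\big\rangle\\&\qquad=\langle\bar B_N(x,r),j(x-y)\rangle+\psi_N(x,r)\langle u,\zeta\rangle+o(1),\end{aligned} \tag{17}$$
since the same argument applies to the term containing $B(y+r'VH_i[v])$.

The $i$th integrand does not depend on $w_i$. Its expectation is therefore unchanged when we multiply it by $\chi_i=1_{\{w_i=u\}}/\pi(u)$. On the event $w_i=u$, we have $H_i[u]=H$ and
$$Z_i(\nu)=g(\nu_i)j(H(\nu)),\qquad\text{where }g(l)=\zeta_l/j(u_l).$$
Thus the left side of (17) equals
$$\mathbb E\big\langle B(x+rVH),\ \bar\chi\,j(x-y)+U(\Lambda j(H))\big\rangle,$$
where $\bar\chi=\frac1N\sum_i\chi_i$ and $\Lambda(\nu)=\frac1N\sum_i\chi_ig(\nu_i)$.

By the law of large numbers, $\mathbb E|\bar\chi-1|\to0$. To treat $\Lambda$, regard the pairs $(w_i,\nu_i)$ as independent, each taking the value $(w,l)$ with probability $\pi(w)|w(l)|^p$. Then $\Lambda$ is an average of $N$ bounded, independent, identically distributed variables with mean $\sum_l|u_l|^pg(l)=\langle u,\zeta\rangle$. Hence
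$$\mathbb E\big\|(\Lambda-\langle u,\zeta\rangle)j(H)\big\|_{p'}^{p'}=\mathbb E\sum_\nu|H(\nu)|^p\,|\Lambda(\nu)-\langle u,\zeta\rangle|^{p'}\to0 .$$
Since $B(x+rVH)$ is uniformly bounded, (17) follows. ∎

**Lemma 8.** *Let $p\ge p_*$. Suppose that Lipschitz functions $\beta,\psi:[0,\infty)^2\to\mathbb R$ satisfy*
$$\beta(s,r)j(s-s')+\psi(s,r)r^{p-1}\ge\psi(s,r)^2|s-s'|^k, \tag{18}$$
$$\big(\beta(s,r)-\beta(s',r')\big)j(s-s')+\langle\psi(s,r)u-\psi(s',r')v,j(ru-r'v)\rangle\ge0 \tag{19}$$
*for all $s,s',r,r'\ge0$ and all unit vectors $u,v\in\ell_p^5$. Then $\psi\equiv0$.*

*Proof.* For $s,r>0$, define $\phi$ and $\chi$ by
$$\psi=r^{p-1}s^{2-p}\phi,\qquad\beta=-r^{2p-2}s^{3-2p}\chi .$$
Letting $s'\to\infty$ in (18) shows that $\beta\le0$. Taking $s'=0$ then gives
$$0\le\chi\le\phi-\phi^2,\qquad\text{and hence}\qquad0\le\phi\le1. \tag{20}$$

By Lemmas 4(i) and 5, there is a test pair $(u,h)$ in $\ell_p^5$. With the notation (9), put
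$$L=s\,\partial_s+\xi r\,\partial_r,\qquad m=(2p-2)(1-\xi)-1 .$$
By (12), $m>0$ and $\eta>1$.

Inequality (19) says that
$$(s,w)\mapsto\big(\beta(s,\|w\|),\ \psi(s,\|w\|)w/\|w\|\big)$$
is accretive in $\mathbb R\oplus_p\ell_p^5$ on the set where $s>0$ and $w\ne0$. By Rademacher's theorem, for almost every $(s,r)$ we may differentiate this mapping at $(s,ru)$ in the direction $(s,rh)$. We obtain
$$s^{p-1}L\beta+r^{p-1}\big[(L\psi-\xi\psi)\eta+\tau^p\psi\big]\ge0 .$$
Divide by $r^{2p-2}s^{2-p}$ and use $\tau^p-k(1-\xi)\eta=\Phi_p-m$. This gives
$$L(\eta\phi-\chi)+m\chi+(\Phi_p-m)\phi\ge0 .$$

Put $W=\eta\phi-\chi$. By (20), $(\eta-1)\phi\le W\le\eta\phi\le\eta$. Since $\Phi_p\le0$,
$$LW\ge m(\phi-\chi)\ge m\phi^2\ge m\eta^{-2}W^2\quad\text{almost everywhere}. \tag{21}$$
The integral curves $t\mapsto(e^t,r_0e^{\xi t})$ of $L$ are parallel lines in logarithmic coordinates. By Fubini's theorem, on almost every such curve $W$ is a bounded, nonnegative, locally Lipschitz function of $t\in\mathbb R$ satisfying $W'\ge m\eta^{-2}W^2$ almost everywhere. If it were positive somewhere, it would be unbounded. Hence $W=0$ almost everywhere. So $\phi=0$ almost everywhere, and $\psi\equiv0$ by continuity. ∎

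**Theorem 9.** *Let $p\ge p_*$, let $X\subset L_p$ be non-Hilbertian, and let $B:X\to X$ be nonconstant and inverse strongly accretive. For every $a\in X$ there are $c,\varrho>0$ such that*
$$\langle Bx-Ba,J(x-a)\rangle\ge c\|x-a\|\qquad\text{whenever }\|x-a\|\ge\varrho. \tag{22}$$

*Proof.* After multiplying $B$ by $\alpha$, we may assume $\alpha=1$. For a unit vector $z$, the function $s\mapsto\langle B(a+sz)-Ba,j(z)\rangle$ is nondecreasing and vanishes at $0$. If (22) fails for all $c$ and $\varrho$, there are therefore unit vectors $z_n$ with
$$0\le\langle B(a+sz_n)-Ba,j(z_n)\rangle\le1/n,\qquad0\le s\le n. \tag{23}$$

Take $\bar B,\psi$ from Lemma 7 and put
$$\beta_n(s,r)=\langle\bar B(a+sz_n,r)-Ba,j(z_n)\rangle,\qquad\psi_n(s,r)=\psi(a+sz_n,r).$$
These functions are uniformly Lipschitz and vanish at the origin. Along a subsequence they converge locally uniformly to Lipschitz functions $\beta_\infty,\psi_\infty$. By (23), $\beta_\infty(s,0)=0$ for all $s\ge0$.

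Apply (14) and (15) with $x=a+sz_n$ and $y=a+s'z_n$. In the limit, $\beta_\infty$ and $\psi_\infty$ satisfy (18) and (19). By Lemma 8, $\psi(a,r)=\psi_\infty(0,r)=0$ for every $r$.

Now (14) with $x=a$ yields
$$\|\bar B(a,r)-By\|\le\|a-y\|^{p-1}r^{-k},\qquad y\in X,\ r>0 .$$
Taking $y=a$ gives $\bar B(a,r)=Ba$. Letting $r\to\infty$ then gives $By=Ba$ for every $y$, a contradiction. ∎

**Remark 10.** The conclusion does not force $B$ to be surjective. Let $Bx=x/(1+\|x\|)$. In the notation of Lemma 3, with $x=y+tz$,
$$\langle b',j(z)\rangle\ge(1+\|x\|)^{-2},\qquad\|b'\|\le2(1+\|x\|)^{-1}.$$
Thus $B$ is $\frac14$-inverse strongly accretive, and its range is the open unit ball.

**Theorem 11.** *Let $p\ge p_*$ and let $X\subset L_p$ be non-Hilbertian.*

*(i) Let $S=S_m\cdots S_1$, where each $S_i:X\to X$ is a forward step, a resolvent of an $m$-accretive operator, or a sunny nonexpansive retraction. Suppose that some $S_i$ is a forward step $I-\mu B$ with $B$ nonconstant. Then*
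$$R(I-S)=\sum_{i=1}^mR(I-S_i)=\sum_{i=1}^m\operatorname{conv}R(I-S_i). \tag{24}$$
*This set is open and convex, and $\operatorname{Fix}(S)$ is bounded.*

*(ii) Let $B:X\to X$ be nonconstant and inverse strongly accretive, and let $A$ be $m$-accretive. Then*
$$R(A+B)=R(A)+R(B), \tag{25}$$
*and this set is open and convex. In particular, $R(B)$ is open and convex.*

*Proof.* (i) We first show that
$$0\in\sum_i\operatorname{conv}R(I-S_i)\quad\Longrightarrow\quad\limsup_{\|x\|\to\infty}\big(\|Sx\|-\|x\|\big)<0. \tag{26}$$
The upper limit is at most $\|S0\|$, so we may assume that it is finite. Choose a sequence $x_n$ with $\|x_n\|\to\infty$ that realizes it. Put $x_n^0=x_n$ and $x_n^i=S_ix_n^{i-1}$. Since $\|x_n^i\|\le\|x_n^{i-1}\|+\|S_i0\|$, all the differences $\|x_n^i\|-\|x_n\|$ are bounded.

We claim that
$$\|x_n^i-x_n^{i-1}\|=o(\|x_n\|). \tag{27}$$
Let $u_n=x_n^{i-1}$ and $v_n=x_n^i-S_i0$, so that $\|u_n\|-\|v_n\|$ is bounded. For a forward step, (7) and (2) give $\|u_n-v_n\|^2=O(\|x_n\|)$. In the other two cases, (8) gives $\|u_n+v_n\|\ge2\|v_n\|$, and (27) follows from uniform convexity.

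Put $\ell_n=J(x_n)/\|x_n\|$. By (27), the mean value theorem, and the uniform continuity of $J$ on the unit sphere,
$$\|x_n^i-a\|=\|x_n^i\|-\langle a,\ell_n\rangle+o(1)$$
for each fixed $a\in X$. For $w=a-S_ia$, it follows that
$$\|x_n^i\|-\|x_n^{i-1}\|+\langle w,\ell_n\rangle=\|S_ix_n^{i-1}-S_ia\|-\|x_n^{i-1}-a\|+o(1). \tag{28}$$
The upper limit of the right side is at most zero. For a forward step with $B$ nonconstant, (7) and (22) show that it is at most $-c_0c/2<0$.

The left side of (28) is affine in $w$. So for every $w\in\operatorname{conv}R(I-S_i)$ its upper limit is nonpositive, and it is negative for the distinguished index. Choose such vectors $w_i$ with $\sum_iw_i=0$ and add over $i$. This proves (26).

Now let $w\in\sum_i\operatorname{conv}R(I-S_i)$. The mapping $T=S+w$ is $S$ followed by a translation, so (26) applies to $T$. There are $\varepsilon,\varrho>0$ such that
$$\|Tx\|\le\|x\|-\varepsilon\qquad\text{for }\|x\|\ge\varrho. \tag{29}$$
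If $\|w'\|\le\varepsilon$, then $T+w'$ maps the closed ball of radius $\varrho+\|T0\|+\varepsilon$ about the origin into itself. By Lemma 1(i) it has a fixed point, which means that $w+w'\in R(I-S)$. We have proved
$$\sum_i\operatorname{conv}R(I-S_i)\subset\operatorname{int}R(I-S).$$
Telescoping gives $R(I-S)\subset\sum_iR(I-S_i)$. Together these inclusions prove (24), openness and convexity. If $\operatorname{Fix}(S)\ne\emptyset$, then (29) with $w=0$ shows that it is bounded.

(ii) Choose $r>0$ so small that $I-rB$ is a forward step. We have $w\in Ax+Bx$ exactly when $x=J_r(x-r(Bx-w))$. Since $R(I-J_r)=rR(A)$, part (i) shows that such an $x$ exists exactly when $0\in rR(A)+r(R(B)-w)$. This is (25). Openness and convexity follow by applying (i) to $J_r(I-rB)$. The last assertion is the case $A=0$. ∎

We can now answer the first question of the introduction.

**Theorem 12.** *Let $p\ge p_*$, let $X\subset L_p$ be non-Hilbertian, and let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto a closed convex set $C$. For $i=1,2$, let $B_i:X\to X$ be $\alpha_i$-inverse strongly accretive and let $0<\mu_i<\alpha_i/\kappa^2$. Assume that $B_1$ and $B_2$ are not both constant. Then*
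$$R(I-G)=\mu_1R(B_1)+\mu_2R(B_2)+N_C. \tag{30}$$
*This set is open and convex, $\Omega$ is bounded, and the following are equivalent:*

*(a) the GSVI (3) has a solution;*

*(b) the variational inequality (5) has a solution;*

*(c) there are $a_1,a_2,z\in X$ with $\mu_1B_1a_1+\mu_2B_2a_2+z-\Pi_Cz=0$.*

*Proof.* Put $B=\mu_1B_1+\mu_2B_2$. The inequality
$$\langle Bx-By,J(x-y)\rangle\ge\sum_i\mu_i\alpha_i\|B_ix-B_iy\|^2$$
shows that $B$ is inverse strongly accretive and nonconstant. By Theorem 11(ii), each $R(B_i)$ is convex and $R(B)=\mu_1R(B_1)+\mu_2R(B_2)$.

Apply Theorem 11(i) to $\Pi_C(I-\mu B)$ for a small $\mu>0$. Since $N_C$ is a cone, we obtain
$$R(B)+N_C=R(B)+\operatorname{conv}N_C,$$
and (b) holds exactly when this set contains zero. Thus (b) and (c) are equivalent.

Next apply Theorem 11(i) to $G$. Since $\operatorname{conv}N_C$ is a convex cone,
$$R(I-G)=R(B)+\operatorname{conv}N_C+\operatorname{conv}N_C=R(B)+N_C .$$
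This proves (30) and the equivalence of (a) and (c). The other assertions are part of Theorem 11(i). ∎

The next theorem answers the second question.

**Theorem 13.** *Assume the hypotheses of Theorem 12. Let $A$ be $m$-accretive, let $r>0$, and let $x_t$ be defined by (6). If*
$$0\in\mu_1R(B_1)+\mu_2R(B_2)+N_C+rR(A), \tag{31}$$
*then $x_t$ converges strongly to a fixed point of $GJ_r$ as $t\to0$. Otherwise $\|x_t\|\to\infty$.*

*Condition (31) holds for every $r>0$ if $\Omega\ne\emptyset$ and $0\in\overline{R(A)}$. In particular, it holds if $\Omega$ and $A^{-1}(0)$ are both nonempty.*

*Proof.* Put $T=GJ_r$. By (24) and (30), condition (31) is equivalent to $\operatorname{Fix}(T)\ne\emptyset$.

Suppose it holds, and let $z_t$ be the convergent net of Lemma 1(ii). The right side of (6) defines a contraction with coefficient at most $1-(1-\rho)t$. This contraction moves $z_t$ by at most $\theta_t\|FTz_t\|$. Therefore
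$$\|x_t-z_t\|\le\frac{\theta_t}{(1-\rho)t}\|FTz_t\|\to0 .$$

Conversely, suppose $x_{t_n}$ is bounded for some sequence $t_n\to0$. Then (6) gives $x_{t_n}-Tx_{t_n}\to0$, so $\operatorname{Fix}(T)\ne\emptyset$ by Lemma 1(i). This implication holds for every $p>2$.

Finally, if $\Omega\ne\emptyset$, the open set (30) is a neighborhood of zero. It then meets $-rR(A)$ whenever $0\in\overline{R(A)}$. ∎

Our last theorem shows that the exponent cannot be lowered.

**Theorem 14.** *Let $2<p<p_*$ and $X=C=\ell_p$. There is an $\alpha$-inverse strongly accretive mapping $B:X\to X$, for some $\alpha>0$, that vanishes on the ray*
$$Z=\{(s,0,0,\dots):s\ge0\}$$
*and has negative first coordinate everywhere else. For all $\mu_1,\mu_2\in(0,\alpha/\kappa^2)$, this has the following consequences.*

*(i) The range $R(B)$ is not open, and (25) fails for some $m$-accretive $A$ with $D(A)=X$.*

*(ii) In Theorem 12, neither of (a), (b) implies the other, and (c) implies neither.*

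*(iii) For $B_1=B_2=B$ and the operator $A$ in (i), the sets $\Omega$ and $A^{-1}(0)$ are nonempty and unbounded. For every $r>0$, the net (6) satisfies $\|x_t\|\to\infty$.*

*Proof.* Take $\gamma$ and $c$ from Lemma 6. Write the points of $\ell_p=\mathbb R\oplus_p\ell_p$ as $(s,v)$, and define
$$B(s,v)=\begin{cases}\big(-\gamma\|v\|^{2p-2}s^{3-2p},\ \ \|v\|^ks^{-k}v\big),&s>\|v\|,\\[2pt]\big(\gamma((p-1)s-p\|v\|),\ \ v\big),&s\le\|v\|.\end{cases} \tag{32}$$
The two formulas match on $s=\|v\|$, and $B$ is continuous. Its first coordinate is negative outside $Z$, and $B=0$ on $Z$.

We verify the hypothesis of Lemma 3 along a line with unit direction $(\sigma,h)$. The region $s>\|v\|$ is convex, so the line splits into at most three intervals, on each of which one formula applies.

Suppose first that $s>\|v\|>0$. Put $\theta=\|v\|/s$ and $u=v/\|v\|$, and use the notation (9). The derivative of $B$ along the line is
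$$b'=\theta^k\Big(\gamma\theta^{p-1}\big[(2p-3)\theta\sigma-(2p-2)\xi\big],\ \ h+k(\xi-\theta\sigma)u\Big).$$
Let $M=\|(\theta\sigma,h)\|$, so that $\theta\le M\le1$. By Lemma 6,
$$\langle b',j(\sigma,h)\rangle=\theta^kQ_\gamma(\theta\sigma,h)\ge c\,\theta^kM^p .$$
Also $\|b'\|\le K\theta^kM$, with $K$ depending only on $p$. Since $\theta^k\le M^{p-2}$,
$$\|b'\|^2\le K^2\theta^kM^p\le\frac{K^2}c\langle b',j(\sigma,h)\rangle .$$
At points with $s>0$ and $v=0$ we have $b'=0$, because $B(s,v)=O(\|v\|^{p-1})$ nearby.

In the region $s\le\|v\|$, the derivative is uniformly bounded, and almost everywhere
$$\langle b',j(\sigma,h)\rangle\ge\gamma\big((p-1)|\sigma|^p-p|\sigma|^{p-1}\|h\|\big)+\|h\|^p .$$
By Young's inequality, the right side is at least $(1-\gamma)\|h\|^p$. It equals $\gamma(p-1)$ when $h=0$. It therefore has a positive minimum on $|\sigma|^p+\|h\|^p=1$. Lemma 3 now shows that $B$ is inverse strongly accretive.

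Let $e=(0,1,0,\dots)$, so that $Z\cap(Z+e)=\emptyset$. We use the following consequence of the sign of the first coordinate: a linear combination of values of $B$ with positive coefficients vanishes only if all the arguments lie in $Z$.

(i) Zero belongs to $R(B)$ but is not an interior point. Put $Ax=B(x-e)$. Then $0\in R(A)+R(B)$, while a zero of $A+B$ would lie in $Z\cap(Z+e)$.

(ii) Since $C=X$, the system (3) is equivalent to
$$y^*=x^*-\mu_2B_2x^*,\qquad\mu_1B_1y^*+\mu_2B_2x^*=0 .$$
First take $B_1=B+e/\mu_1$ and $B_2=B-e/\mu_2$. Every point of $Z$ solves (5). A solution of (3) would have $x^*,y^*\in Z$ and $y^*=x^*+e$, which is impossible.

Next take $B_1=A+e/\mu_1$ and the same $B_2$. Then $(0,e)$ solves (3), while a solution of (5) would lie in $Z\cap(Z+e)$. Condition (c) holds in both examples.

(iii) We have $Z\subset\Omega$ and $A^{-1}(0)=Z+e$. Suppose $x=GJ_rx$, and put $y=J_rx$. Adding the successive displacements gives
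$$rB(y-e)+\mu_2By+\mu_1B(y-\mu_2By)=0 .$$
This forces $y\in Z\cap(Z+e)$. Hence $\operatorname{Fix}(GJ_r)=\emptyset$, and $\|x_t\|\to\infty$ as in the proof of Theorem 13. ∎

**Remark 15.** Theorems 9–14 are related to earlier work as follows.

(i) The convergence theorems in [2, 4] assume that a common solution exists. In the setting of Theorem 12, solvability of (3) depends only on $C$, the ranges of $B_1$ and $B_2$, and the ratio $\mu_1/\mu_2$. Theorem 13 replaces $\Delta\ne\emptyset$ by a necessary and sufficient condition for convergence of (6).

(ii) The formulas in [5–8] hold up to closure or interior. Under the hypotheses of Theorem 11, formulas (24) and (25) are equalities of open sets. Theorems 11 and 14 together show that, for $p>2$, formula (25) holds on $\ell_p$ for all $m$-accretive $A$ and all nonconstant inverse strongly accretive $B:\ell_p\to\ell_p$ if and only if $p\ge p_*$.

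(iii) Studying a nonexpansive mapping through norming functionals at infinity, as in (28), is an established method; see Kohlberg and Neyman [13] and Lins [9]. Lemma 4(iii) rests on the value at $p=6$ of the constant $\max_{0\le t\le1}|t-t^{p-1}|/(1+t^p)$, familiar from work on the numerical index of $L_p$ [14]. Rigidity results of other kinds for accretive mappings appear in [15], through quasisymmetry, and in [16], under local compactness. The steps specific to this paper are the averaging in Lemma 7, the differential inequality (21), and the matching mapping (32).

(iv) We require the $B_i$ to be defined on $X$, whereas [2, 4] require them only on $C$. Theorem 9 needs some assumption on the domain, since $B(tu)=\min\{t,0\}u$ is inverse strongly accretive on a line $\mathbb Ru$ and violates (22). Also, sharpness of $p_*$ is proved here for $\ell_p$. We do not know whether a smaller exponent suffices for $L_p[0,1]$.
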